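\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bfseries The Best Linear Recurrent Representation:\\ Explicit up to a Constant, Uncomputable in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide linear echo state network (ESN) with a Gaussian reservoir behaves like ridge regression with geometric time weights. We ask which inductive biases arbitrary reservoirs can produce, and how far the risk on a given task can be lowered by choosing the reservoir. The time weightings produced by contractive reservoirs are exactly the convex nonincreasing ones. With noisy neurons and random input weights, every stable reservoir is matched on all tasks by a bank of damped oscillators, up to a universal constant in the signal-to-noise ratio.

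Our main result is that the exact optimum is \emph{uncomputable}: no algorithm, given a rational linear teacher and a tolerance, approximates the best achievable risk. This holds for ridge-trained ESNs, for noisy ESNs, and for fully trained linear recurrent layers that apply the same filter to many channels. In the last form, it says that the $H^2$ model reduction error per copy of a finite impulse response system is uncomputable. The proof encodes nonlocal games in linear filtering tasks and applies $\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\section{Introduction}

A linear recurrence is the simplest way to compress a sequence into a vector. It is the memory of linear echo state networks \cite{jaeger01} and of modern state-space models \cite{s4,s5}. Its recurrent matrix, the reservoir, determines which features of the past the readout can learn easily.

Moakher, Tiomoko, Louart and Liao \cite{mtll} made this precise for Gaussian reservoirs. For sequences of length $T$, a wide linear ESN enters the test risk only through a $T\times T$ kernel, and in the Gaussian case this kernel is diagonal with geometric entries. Such a network therefore helps on some tasks and hurts on others.

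This raises the question of which kernels other reservoirs produce, and which reservoir is best for a given task. Matching the reservoir to the task is one of the oldest problems of the field \cite{jaeger05}. The kernel reduction makes its linear case look tractable. The kernels of contractive reservoirs of all sizes fill out a compact convex set of dimension at most $T^2$, so one might expect a formula or a convex program for the optimum. We show that there is a formula for time-weighted tasks and a formula up to a constant for all tasks, but no algorithm for the exact value.

\paragraph{Our approach.}
After whitening its state, a stable linear network is part of an energy-preserving system, whose transfer function is unitary on the unit circle. The second difference of the kernel is the Gram matrix of the Taylor coefficients of this function. We construct teachers that penalize any prescribed linear relations among the coefficients. Together with unitarity, suitable relations force a near-optimal network to contain a family of projections obeying prescribed equations. Strategies for nonlocal games are families of this kind.

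\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Realizable biases (Theorem~\ref{thm:kernels}).} We describe the kernels of contractive reservoirs, determine the diagonal ones, and find the best memory per neuron for time-weighted tasks.
\item \textbf{The optimum up to a constant (Theorem~\ref{thm:normal}).} On any task, the variance explained per neuron is within a universal factor of that of the best damped oscillator.
\item \textbf{Uncomputability (Theorem~\ref{thm:main}).} The optimal risk is uncomputable in three models, one of which has no random or frozen weights. No computable function bounds the width needed to approach the optimum in that model.
\item \textbf{Sharing state between channels (Theorem~\ref{thm:channels}).} For every $k$, an explicit task of length $82$ is solved optimally only by networks that process at least $k$ independent channels jointly.
\end{enumerate}

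\section{Related Work}

The temporal kernel of a linear reservoir was studied for several ensembles by Ti\v{n}o \cite{tino}, and its effect on the ridge risk was computed in \cite{mtll}. Recent work selects reservoir hyperparameters from limiting kernels \cite{mcg} or from the data \cite{mom}. We optimize over all reservoirs of all sizes.

Noisy linear reservoirs were analyzed in \cite{wls,ghs,cwst}. The matrix $J$ below is the Fisher memory matrix of Ganguli, Huh and Sompolinsky \cite{ghs}, averaged over the input direction. It also governs the error formulas of Couillet et al.\ \cite{cwst}. The sum rule for its trace is known \cite{jaeger02,ghs}, as is the fact that a non-normal reservoir of size $n$ can gain a factor of order $n$ when the input direction is aligned with it. The sum rule does not limit the gain on an individual task to a constant. Theorem~\ref{thm:normal} does.

In systems theory, optimal approximation in the Hankel norm is determined by singular values \cite{glover}, so many copies of a system are no harder to treat than one. Approximation in $H^2$, which is the mean squared error, is nonconvex and is usually handled by local methods \cite{gab}. Its reduction to an optimization over lossless systems is classical \cite{fo}, as are lossless completions and cascades \cite{nf,vaid}. Our proof of Theorem~\ref{thm:normal} uses the dyadic estimate behind Peller's criterion for trace-class Hankel operators \cite{peller}. For one channel and one output, the bound is dual to a case of Pekarskii's inequality \cite{pek}.

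Earlier undecidability results for recurrent systems use a nonlinearity \cite{ss} or switching between matrices \cite{bt}. Our networks are linear and time invariant. The one deep result we use is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}. Gram matrices of \emph{several unitaries} were linked to Connes' embedding problem in \cite{kirchberg,dj}, and Musat and R{\o}rdam \cite{mr} encoded projections by linear relations among unitaries. To our knowledge, it is new that the same complexity is present in the moments $\Tr((W^s)^\top W^t)$ of a \emph{single contraction}, and in the optimal error of a linear filter.

\paragraph{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\ip XY=\Tr(X^*Y)$. A square matrix $W$ is a \emph{contraction} if $\|W\|\le1$ and is \emph{stable} if its spectral radius is below $1$. Network weights are real. Integrals over the unit circle use the uniform probability measure.

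\paragraph{Organization.}
Section~\ref{sec:setting} defines the models and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\paragraph{Teacher.}
Inputs are indexed by lag, so $u_0$ is the most recent one. A teacher is a matrix $\Theta\in\R^{T\times q}$ with rows $\theta_0,\dots,\theta_{T-1}$. We put
\[
Q:=\Theta\Theta^\top,\qquad g(\zeta):=\sum_{t<T}\theta_t\zeta^t .
\]

\paragraph{Frozen reservoirs.}
In the first two models, $u\sim\mathcal N(0,I_T)$. The designer chooses $n$ and $W\in\R^{n\times n}$. The input weights $w\sim\mathcal N(0,I_n/n)$ are then drawn, and $S:=[w,Ww,\dots,W^{T-1}w]$. The first model is that of \cite{mtll}, with a general contraction in place of the Gaussian reservoir.

\begin{definition}[Ridge ESN]\label{def:ridge}
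Fix $N\ge1$ and rational $\lambda,\sigma>0$. Let $z=Su$ and $y=\Theta^\top u+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\sigma^2I_q)$. From $N$ independent samples, stored as the columns of $Z$ and $Y$, form $\hat W_{\rm out}=YZ^\top(ZZ^\top+N\lambda I)^{-1}$. For a fresh sample $(z',y')$, set
\[
\cR_{\rm ridge}(\Theta):=\inf_{n,\ \|W\|\le1}\ \tfrac1q\,\E\|y'-\hat W_{\rm out}z'\|^2 .
\]
\end{definition}

The second model follows \cite{ghs,cwst}. It has noise in the neurons and no norm constraint.

\begin{definition}[Noisy ESN]\label{def:noise}
Let $z=Su+\eta\sum_{t\ge0}W^t\xi_t$, where $\eta>0$ and the $\xi_t\sim\mathcal N(0,I_n)$ are independent of each other and of $(u,w)$. Set
\[
\cR_{\rm noise}(\Theta,\eta):=\inf_{n,\ W\text{ stable}}\ \E_w\min_{W_{\rm out}}\E_{u,\xi}\|\Theta^\top u-W_{\rm out}z\|^2 .
\]
\end{definition}

\paragraph{Trained networks.}
In the third model all weights are optimized, and the teacher is applied to each of $d$ independent channels.

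\begin{definition}[Multichannel network]\label{def:multi}
A network with $n$ neurons and $d$ channels consists of a stable $W\in\R^{n\times n}$ and $W_{\rm in}\in\R^{n\times d}$. For independent $u_t\sim\mathcal N(0,I_d)$, its state and target are
\[
z=\sum_{t\ge0}W^tW_{\rm in}u_t,\qquad y=\sum_{t<T}\theta_t\otimes u_t .
\]
Its error is $\min_{W_{\rm out}}\E\|y-W_{\rm out}z\|^2$. Its \emph{explained variance} is $d\|\Theta\|_F^2$ minus its error. For rational $\kappa\in(0,1]$, set
\[
\cR_\kappa(\Theta):=\lim_{d\to\infty}\frac1d\inf\{\text{error of a network with $\lfloor\kappa d\rfloor$ neurons and $d$ channels}\}.
\]
\end{definition}

The last infimum is the squared $H^2$ distance from $g\otimes I_d$ to the transfer functions $W_{\rm out}(I-\zeta W)^{-1}W_{\rm in}$ of order $\lfloor\kappa d\rfloor$.

\begin{definition}[Computability]
A real-valued function is \emph{computable} if some algorithm, given rational arguments of any size and an integer $k\ge1$, returns its value to within $1/k$. Running time is unrestricted.
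\end{definition}

\section{Main Technical Results}\label{sec:results}

\subsection{Characterization of the realizable biases}

For $W\in\R^{n\times n}$ and $s,t\ge0$, define
\[
K_W(s,t):=\tfrac1n\ip{W^s}{W^t},\qquad (\nabla K)(s,t):=K(s,t)-K(s+1,t+1).
\]
Let $\cK_T$ be the closure of the set of matrices $(K_W(s,t))_{s,t<T}$, over contractions $W$ of all sizes. It is compact, and direct sums show that it is convex. Put
\[
\cJ_T:=\nabla\cK_{T+1},\qquad c(\Theta):=\max_{J\in\cJ_T}\ip QJ .
\]
These objects govern all three models.

\begin{proposition}[Reduction to kernels]\label{prop:red}\leavevmode
\begin{enumerate}
\item[(a)] The predictions of a ridge ESN depend on $(W,w)$ only through $G=S^\top S$. Moreover $\E G=K_W$ and $\E\|G-K_W\|_F^2\le2T^2/n$.
\item[(b)] $\cR_{\rm noise}(\Theta,\eta)=\min_{J\in\cJ_T}\ip Q{(I+J/\eta^2)^{-1}}$.
\item[(c)] The supremum of the explained variance per neuron over all multichannel networks is $c(\Theta)$, and $\cR_\kappa(\Theta)=\|\Theta\|_F^2-\kappa\,c(\Theta)$.
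\end{enumerate}
\end{proposition}

A \emph{lossless system} with $n\ge1$ states and $d$ channels is an orthogonal matrix $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ of size $n+d$ whose $n\times n$ block $A$ is stable. Its transfer function is $\Phi(\zeta)=\sum_{j\ge0}\Phi_j\zeta^j$, where $\Phi_0=D$ and $\Phi_j=CA^{j-1}B$ for $j\ge1$.

\begin{theorem}[Realizable biases]\label{thm:kernels}\leavevmode
\begin{enumerate}
\item[(a)] $\cK_T$ is the closure, over all lossless systems, of the set of matrices
\[
K(s,t)=\frac{\sum_{j\ge1}j\ip{\Phi_{s+j}}{\Phi_{t+j}}}{\sum_{j\ge1}j\|\Phi_j\|_F^2}.
\]
\item[(b)] The diagonal of every $K\in\cK_T$ starts at $1$ and is nonnegative, nonincreasing and convex. Every diagonal matrix with these properties belongs to $\cK_T$.
\item[(c)] If $Q$ is diagonal, then $c(\Theta)=\max_{1\le\ell\le T}\frac1\ell\sum_{t<\ell}Q_{tt}$, and a delay line attains this value.
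\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:1}, which also proves Proposition~\ref{prop:red}. Both follow from the energy identities of a lossless system.
\end{proof}

\begin{remark}[The Gaussian reservoir]
The geometric weights of \cite{mtll} are one point of the family in (b). Weights $\varrho^t$ with $0<\varrho<1$ are also obtained by placing a fraction $\ell(1-\varrho)^2\varrho^{\ell-1}$ of the neurons in delay lines of length $\ell$. In contrast, no contractive reservoir with random input weights has a profile that is flat over several lags and then drops.
\end{remark}

\subsection{The optimum up to a universal constant}

A damped oscillator with pole $\omega$, $|\omega|<1$, is the $2\times2$ reservoir given by multiplication by $\omega$ on $\mathbb C=\R^2$. Its matrix $\nabla K$ is
\[
J_\omega(s,t)=(1-|\omega|^2)\operatorname{Re}(\bar\omega^s\omega^t).
\]
The best oscillator therefore achieves
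\[
b(\Theta):=\max_{|\omega|\le1}\ip Q{J_\omega}=\max_{|\omega|\le1}\,(1-|\omega|^2)\,\|g(\omega)\|^2 .
\]

\begin{theorem}[Oscillators are optimal up to a constant]\label{thm:normal}
For every teacher, of any length and with any number of outputs,
\[
b(\Theta)\le c(\Theta)\le400\,b(\Theta).
\]
For every $J\in\cJ_T$ there is a probability measure $\mu$ on the closed unit disc with $J\preceq400\int J_\omega\,d\mu(\omega)$. Consequently, for each stable $W$ and each $T$, there is one sequence of normal reservoirs with the following property. For all teachers of length $T$ and all $\eta$, its limiting risk in Definition~\ref{def:noise} at noise level $\eta/20$ is at most the risk of $W$ at noise level $\eta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:2}. We split $\Phi$ into dyadic ranges of lags. In each cross term, the shorter range is bounded in operator norm and the longer one in nuclear norm.
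\end{proof}

\subsection{The exact optimum is uncomputable}

\begin{theorem}[Main theorem]\label{thm:main}
There are an absolute constant $\beta$ and an algorithm that maps each Turing machine $M$ to a rational teacher $\Theta_M$, of some length $T$ and with $\|\Theta_M\|\le\sqrt2$, such that:
\begin{itemize}
\item if $M$ halts on the empty input, then $c(\Theta_M)=1$, and a finite network attains this value;
\item otherwise, $c(\Theta_M)\le1-T^{-\beta}$.
\end{itemize}
Moreover, none of $c$, $\cR_{\rm ridge}$, $\cR_{\rm noise}$ and $\cR_\kappa$ is computable. This holds for every fixed choice of $N,\lambda,\sigma$ and $\kappa$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:3}. The teacher is built from a subspace $E\subset\R^{T-1}$. It asks for the component in $E$ of the current window of $T-1$ inputs, and for the component in $E^\perp$ of the window one step earlier. A network explains one unit of variance per neuron exactly when every entry of $\Phi-\Phi_0$ is a polynomial with coefficient vector in $E$. We choose $E$ so that such functions $\Phi$ encode winning strategies of a game, and we show that the encoding tolerates errors.
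\end{proof}

Free probability describes an infinite reservoir by a contraction $a$ in a von Neumann algebra with a tracial state $\tau$. Its kernel is $K_a(s,t)=\operatorname{Re}\tau(a^{*s}a^t)$. Let $c_{\rm tr}(\Theta)$ be the supremum of $\ip Q{\nabla K_a}$ over all of these.

\begin{corollary}[Finite and infinite width]\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] There is no computable $f:\mathbb N^2\to\mathbb N$ such that, for every $k$ and every teacher of length $T$ with $\|\Theta\|\le\sqrt2$, some network with at most $f(T,k)$ neurons explains at least $c(\Theta)-1/k$ per neuron.
\item[(b)] Some rational teacher has $c_{\rm tr}(\Theta)>c(\Theta)$. On this task, an infinite reservoir beats all finite ones by a fixed margin.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
Theorem~\ref{thm:main} concerns worst-case teachers with many outputs, and the accuracy is part of the input. It does not say that typical tasks are hard. It does rule out any effective exact formula for the optimum, and any effective hierarchy of relaxations that always converges to it.
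\end{remark}

\section{Examples: Comparing Recurrent Architectures}\label{sec:examples}

\subsection{Delay lines and oscillators}

For the pure delay $g(\zeta)=\zeta^{T-1}$, Theorem~\ref{thm:kernels}(c) gives $c=1/T$, while $b=\frac1T(1-\frac1T)^{T-1}$. The ratio tends to $e$. Non-normal reservoirs therefore do help with random input weights, and the best constant in Theorem~\ref{thm:normal} lies between $e$ and $400$.

\subsection{Separate and shared states}

Some state-space layers give each channel its own state \cite{s4}, and others share one state between channels \cite{s5}. In Definition~\ref{def:multi} the channels are independent and so are their targets, so sharing might seem useless. Let $c_d(\Theta)$ be the supremum of the explained variance per neuron over networks with $d$ channels and any number of neurons. It also bounds every network made of independent blocks of at most $d$ channels.

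\begin{theorem}[No fixed block size is optimal]\label{thm:channels}
There is an absolute constant $\gamma>0$ such that, for every $k\ge2$, an explicit rational teacher of length $82$ satisfies
\[
c_k(\Theta)=c(\Theta)=1,\qquad c_d(\Theta)\le1-\gamma k^{-4}\quad\text{for all }d<k .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:4}. The teacher encodes four projections with sum $(2-1/k)I$. The argument does not use $\mathrm{MIP}^*=\mathrm{RE}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The best memory per neuron of a linear recurrent network is given exactly by delay lines for time-weighted tasks, and up to a constant by one damped oscillator for all tasks. Its exact value is uncomputable, and so is the optimal risk in each of the three models. We leave open whether uncomputability persists for teachers with one output, and whether the best constant in Theorem~\ref{thm:normal} is $e$.

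\appendix

\section{Proof of Theorem~\ref{thm:kernels}}\label{app:1}

\subsection{Lossless systems}

If $A$ is stable and $AA^\top+BB^\top=I$, then the rows of $[A\ B]$ are orthonormal, so $(A,B)$ extends to a lossless system. This applies to every $A$ with $\|A\|<1$, with $B=(I-AA^\top)^{1/2}$. Such $A$ are dense among contractions. Conversely, the block $A$ of a lossless system is a contraction.

\begin{lemma}[Energy identities]\label{lem:energy}
For a lossless system, $\Phi(\zeta)$ is unitary when $|\zeta|=1$, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}A^tBB^\top(A^t)^\top=\sum_{t\ge0}(A^t)^\top C^\top CA^t=I_n .
\end{equation}
Moreover, $J=\nabla K_A$ satisfies
\begin{equation}\label{eq:J}
nJ(s,t)=\ip{A^sB}{A^tB}=\sum_{j\ge1}\ip{\Phi_{s+j}}{\Phi_{t+j}},\qquad\sum_{t\ge0}J(t,t)=1 .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\mathbb C^d$ put $x=\zeta(I-\zeta A)^{-1}Bv$. The system maps $(x,v)$ to $(x/\zeta,\Phi(\zeta)v)$ and preserves norms, so $\|\Phi(\zeta)v\|=\|v\|$. The sums in \eqref{eq:sum} telescope, because $BB^\top=I-AA^\top$ and $C^\top C=I-A^\top A$. The identity for $BB^\top$ and cyclicity of the trace give the first equality in \eqref{eq:J}. Inserting the second sum of \eqref{eq:sum} into $\ip{A^sB}{A^tB}$ gives the second. The trace of the first sum gives the last.
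\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}

\paragraph{(a)}
Let $U\in\R^{T\times N}$ hold the training inputs. Since $Z=SU$, the prediction at $u'$ is $YH_G^\top u'$, where
\begin{equation}\label{eq:H}
H_G:=GU(U^\top GU+N\lambda I)^{-1}.
\end{equation}
Each entry $G(s,t)=w^\top(W^s)^\top W^tw$ has mean $K_W(s,t)$ and variance at most $2\|(W^s)^\top W^t\|_F^2/n^2\le2/n$.

\paragraph{(b)}
Let $\Gamma=\sum_{t\ge0}W^t(W^t)^\top$ and $F(J)=\ip Q{(I+J/\eta^2)^{-1}}$. By Gaussian conditioning, the error given $w$ is $F(S^\top\Gamma^{-1}S)$. The pair $A=\Gamma^{-1/2}W\Gamma^{1/2}$, $B=\Gamma^{-1/2}$ satisfies $AA^\top+BB^\top=I$, and $\E_wS^\top\Gamma^{-1}S=\nabla K_A$ by \eqref{eq:J}. Since $F$ is convex, the risk of $W$ is at least $F(\nabla K_A)$.

Conversely, let $\|A\|<1$ and $B=(I-AA^\top)^{1/2}$. The stable matrix $W=B^{-1}AB$ has $\Gamma=B^{-2}$, so it gives back the pair $(A,B)$. If $A$ is normal, then $W=A$. For the direct sum of $k$ copies of $W$, the matrix $S^\top\Gamma^{-1}S$ is an average of $k$ independent copies of the original one. As $F$ is bounded and continuous on positive semidefinite matrices, the risk tends to $F(\nabla K_A)$. These matrices $\nabla K_A$ are dense in $\cJ_T$.

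\paragraph{(c)}
Let $\Gamma=\E zz^\top$. Its range is invariant under $W$ and contains the range of $W_{\rm in}$. Restricting the network to this range preserves the explained variance and does not increase $n$. We may thus assume that $\Gamma$ is invertible, the case $\Gamma=0$ being trivial. Then $A=\Gamma^{-1/2}W\Gamma^{1/2}$ and $B=\Gamma^{-1/2}W_{\rm in}$ extend to a lossless system with $d$ channels. The state $\Gamma^{-1/2}z$ has identity covariance, so the explained variance is
\begin{equation}\label{eq:explained}
\|\E\,\Gamma^{-1/2}zy^\top\|_F^2=\sum_{i=1}^q\Big\|\sum_{t<T}\Theta_{ti}A^tB\Big\|_F^2=n\ip Q{\nabla K_A}\le n\,c(\Theta).
\end{equation}

Conversely, choose $A$ of size $n_0$ with $\|A\|<1$ and $\ip Q{\nabla K_A}$ close to $c(\Theta)$. The network $(A,(I-AA^\top)^{1/2})$ has $n_0$ neurons and $n_0$ channels. When $n=\lfloor\kappa d\rfloor\le d$, we can run $\lfloor n/n_0\rfloor$ copies of it on disjoint channels. They explain at least $(n-n_0)\ip Q{\nabla K_A}$. Divide by $d$ and let $d\to\infty$. \qed

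\subsection{The set of kernels}

\paragraph{(a)}
For a lossless system, $K_A(s,t)=\sum_{i\ge0}J(s+i,t+i)$. Substitute \eqref{eq:J} and use $K_A(0,0)=1$. These kernels are dense in $\cK_T$.

\paragraph{(b)}
By \eqref{eq:J}, the decrement $K_A(t,t)-K_A(t+1,t+1)=\frac1n\sum_{j>t}\|\Phi_j\|_F^2$ is nonnegative and nonincreasing. This proves the first claim.

The delay line of length $\ell$, that is, the nilpotent shift on $\R^\ell$, has kernel $\diag((1-t/\ell)_+)$. Given a sequence $(k_t)_{t<T}$ with the stated properties, extend it to all $t$ by continuing its last slope and truncating at zero. The extension is convex and eventually equal to a constant $k_\infty\ge0$, and
\[
k_t=k_\infty+\sum_{\ell\ge1}\ell\,(k_{\ell-1}-2k_\ell+k_{\ell+1})\,(1-t/\ell)_+ .
\]
The weights are nonnegative and sum to $k_0=1$. The constant term corresponds to the limit $\ell\to\infty$. Hence $\diag(k_t)\in\cK_T$.

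\paragraph{(c)}
The sequence $(J(t,t))_{t\ge0}$ is nonincreasing with sum $1$. It is therefore a mixture of the sequences $\ell^{-1}\mathbf 1_{t<\ell}$, which come from delay lines. Lengths $\ell>T$ do no better than $\ell=T$. \qed

\section{Proof of Theorem~\ref{thm:normal}}\label{app:2}

Since $J_\omega\in\cJ_T$, we have $b\le c$. For the upper bound, fix a lossless system and let $J=\nabla K_A$. By \eqref{eq:J},
\begin{equation}\label{eq:gain}
n\ip QJ=\sum_{j\ge1}\Big\|\sum_t\theta_t\otimes\Phi_{t+j}\Big\|_F^2 .
\end{equation}
The inner sum is the $j$th Fourier coefficient of $\bar g\otimes\Phi$ on the unit circle.

\paragraph{Step 1: Dyadic pieces.}
Let $F_{h,m}(\zeta)=\sum_j(1-|j-m|/h)_+\Phi_j\zeta^j$. Put
\[
\Phi^{(0)}=\Phi_1\zeta,\qquad\Phi^{(l)}=F_{h,2h}+\tfrac12F_{h,3h}\quad(l\ge1,\ h=2^{l-1}).
\]
For $l\ge1$, the multiplier defining $\Phi^{(l)}$ rises linearly from $0$ at $2^{l-1}$ to $1$ at $2^l$, then falls linearly to $0$ at $2^{l+1}$. Hence $\sum_l\Phi^{(l)}=\Phi-\Phi_0$.

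\begin{lemma}\label{lem:dyadic}
On the unit circle $\|\Phi^{(l)}\|\le\frac32$, and $\sum_{l\ge0}2^l\int\|\Phi^{(l)}\|_*\le7n$.
\end{lemma}

\begin{proof}
The function $F_{h,m}$ is the convolution of the unitary function $\Phi$ with a modulated Fej\'er kernel, whose $L^1$ norm is $1$. Together with $\|\Phi_1\|\le1$, this gives the first bound.

For $m\in\{2h,3h\}$, write $m-h=a+a'$ with integers $a,a'\in[\lfloor h/2\rfloor,h]$. With $V=\sum_{i<h}\zeta^iA^i$,
\[
F_{h,m}(\zeta)=h^{-1}\zeta^{m-h+1}\,(CA^aV)\,(VA^{a'}B).
\]
The inequality $\|XY\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$ and Parseval's identity give
\[
\int\|F_{h,m}\|_*\le\frac1{2h}\sum_{\lfloor h/2\rfloor\le t<2h}\big(\|CA^t\|_F^2+\|A^tB\|_F^2\big).
\]
As $h$ runs over the powers of two, each $t$ lies in at most two of these ranges. By \eqref{eq:sum}, the summands add up to $2n$ over $t\ge0$. The terms $l\ge1$ thus contribute at most $\frac32\cdot2\cdot2n=6n$. The term $l=0$ is $\|CB\|_*\le\|C\|_F\|B\|_F\le n$.
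\end{proof}

\paragraph{Step 2: Bounded substitutes for the teacher.}
For $k\ge0$, let $\ell=2^{k+1}-1$ and $r=\sqrt{\ell/(\ell+1)}$, and put
\[
g_k(\zeta)=r^{-\ell}\sum_tr^{|t-\ell|}\,r^t\theta_t\zeta^t .
\]
Its coefficients agree with those of $g$ for $t\le\ell$. It is $r^{-\ell}$ times the convolution of $g(r\zeta)$ with a modulated Poisson kernel. On the unit circle, therefore,
\[
\|g_k\|^2\le\frac{r^{-2\ell}\,b}{1-r^2}\le e\,2^{k+1}b .
\]

\paragraph{Step 3: Summation.}
The piece $\Phi^{(k)}$ has degree at most $2^{k+1}-1$. Hence $\sum_k\bar g_k\otimes\Phi^{(k)}$ has the same Fourier coefficients of positive index as $\bar g\otimes\Phi$. The series converges uniformly, because $\Phi_j$ decays geometrically. By \eqref{eq:gain}, Parseval's identity and Lemma~\ref{lem:dyadic},
\begin{align*}
n\ip QJ&\le\int\Big\|\sum_k\bar g_k\otimes\Phi^{(k)}\Big\|_F^2
\le2\sum_{k\le l}\int\|g_k\|\,\|g_l\|\,\|\Phi^{(k)}\|\,\|\Phi^{(l)}\|_*\\
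&\le6e\,b\sum_{k\le l}2^{(k+l)/2}\int\|\Phi^{(l)}\|_*
\le42e\,(2+\sqrt2)\,b\,n\le400\,b\,n .
\end{align*}
This proves $c\le400\,b$.

\paragraph{Step 4: All tasks at once.}
Fix $J\in\cJ_T$. The matrices $J_\mu=\int J_\omega\,d\mu$ form a compact convex set, and every $Q\succeq0$ comes from a teacher. The minimax theorem gives
\[
\max_\mu\ \min_{Q\succeq0,\ \Tr Q=1}\ip Q{400J_\mu-J}=\min_{Q\succeq0,\ \Tr Q=1}\ \max_\mu\ip Q{400J_\mu-J}\ge0 .
\]
So $J\preceq400J_\mu$ for some $\mu$.

By the proof of Proposition~\ref{prop:red}(b), the risk of a stable $W$ at noise level $\eta$ is at least $\ip Q{(I+J/\eta^2)^{-1}}$, with $J\in\cJ_T$ depending only on $W$. This is at least $\ip Q{(I+400J_\mu/\eta^2)^{-1}}$. The same proof shows that the last quantity is the limiting risk, at noise level $\eta/20$, of large direct sums of oscillators whose poles approximate $\mu$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:3}

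\subsection{From projections to teachers}

A \emph{projection system} on $m\ge1$ symbols is a finite list of relations of the forms
\[
P_iP_j=0\quad(i\ne j),\qquad\sum_{i=1}^m\alpha_iP_i-\alpha_0I=0\quad(\alpha_0,\dots,\alpha_m\in\mathbb Q\cap[-2,2]).
\]
A \emph{$\delta$-solution} in dimension $r\ge1$ is a family of orthogonal projections $P_1,\dots,P_m$ on $\R^r$ for which every left side has Frobenius norm at most $\delta\sqrt r$. A \emph{solution} is a $0$-solution.

Let $L=3^m$. For $\Lambda\subset\{1,\dots,m\}$, define
\[
e_\Lambda(\zeta)=\zeta\prod_{i\in\Lambda}\big(\zeta^{2\cdot3^{i-1}}-1\big).
\]
These polynomials have distinct degrees, all at most $L$, so they are linearly independent. Let $E$ be the space of real combinations $\sum_\Lambda x_\Lambda e_\Lambda$ such that
\begin{equation}\label{eq:E}
x_{\{i,j\}}=0\qquad\text{and}\qquad\sum_{i=1}^m\alpha_ix_{\{i\}}=\alpha_0x_\emptyset
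\end{equation}
for the relations of the first and second form respectively. Identify $E$ with a subspace of $\R^L$ through the coefficients of $\zeta,\dots,\zeta^L$. The orthogonal projection $\Pi$ onto $E$ is a rational matrix that can be computed from the system. The \emph{teacher of the system} has length $T=L+1$ and $2L$ outputs:
\[
\Theta=\left[\begin{pmatrix}\Pi\\0\end{pmatrix}\ \begin{pmatrix}0\\I-\Pi\end{pmatrix}\right],\qquad Q=(\Pi\oplus0)+(0\oplus(I-\Pi)).
\]
Each zero in $\Theta$ is a single row. Note that $\|\Theta\|\le\sqrt2$.

\begin{lemma}[Deficit formula]\label{lem:deficit}
For a lossless system, put $\tilde\Phi_j=\sum_{k=1}^L\Pi_{jk}\Phi_k$ for $1\le j\le L$. Then
\[
n\big(1-\ip Q{\nabla K_A}\big)=\sum_{j=1}^L\|\Phi_j-\tilde\Phi_j\|_F^2+\sum_{j>L}(j-L)\|\Phi_j\|_F^2 .
\]
In particular, $c(\Theta)\le1$.
\end{lemma}

\begin{proof}
Let $J'$ and $J''$ be the blocks of $J=\nabla K_A$ on the lags $0,\dots,L-1$ and $1,\dots,L$. Then
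\[
\ip QJ=\ip\Pi{J'}+\ip{I-\Pi}{J''}=\Tr J'-\ip{I-\Pi}{J'-J''}.
\]
By \eqref{eq:J}, $n(J'-J'')$ is the Gram matrix of $\Phi_1,\dots,\Phi_L$. Its pairing with the projection $I-\Pi$ is the first sum. Also $n(1-\Tr J')=n\sum_{t\ge L}J(t,t)$, which is the second sum.
\end{proof}

\begin{lemma}[Solutions give optimal networks]\label{lem:complete}
If the system has a solution in dimension $r$, then some network with $r$ channels explains exactly $1$ per neuron.
\end{lemma}

\begin{proof}
With products taken in increasing order of $i$, put
\[
\Phi(\zeta)=\zeta\prod_{i=1}^m\big(I-P_i+\zeta P_i\big)^{2\cdot3^{i-1}}=\sum_\Lambda e_\Lambda(\zeta)\prod_{i\in\Lambda}P_i .
\]
The coefficients of $e_\emptyset$, $e_{\{i\}}$ and $e_{\{i,j\}}$ are $I$, $P_i$ and $P_iP_j$ for $i<j$. Since $P_iP_j=0$ if and only if $P_jP_i=0$, every entry of $\Phi$ lies in $E$.

It remains to realize $\Phi$ by a lossless system. If $P=VV^\top\ne0$ with $V^\top V=I$, then $\left(\begin{smallmatrix}0&V^\top\\V&I-P\end{smallmatrix}\right)$ is lossless with transfer function $I-P+\zeta P$. The choice $P=I$ gives the factor $\zeta$. Feeding the output of one lossless system into another gives a lossless system: its matrix is a product of two orthogonal matrices, and its state block is block triangular with stable diagonal blocks. The transfer functions multiply.

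For the resulting system, both sums in Lemma~\ref{lem:deficit} vanish. By \eqref{eq:sum} and \eqref{eq:explained}, the network $(A,B)$ explains $1$ per neuron.
\end{proof}

\subsection{From near-optimal networks to projections}

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an absolute constant $\beta_0$ with the following property. If a lossless system with $d$ channels has $\ip Q{\nabla K_A}=1-\varepsilon$ with $\varepsilon\le L^{-\beta_0}$, then the projection system has an $L^{\beta_0}\sqrt\varepsilon$-solution in some dimension $r$ with $1\le r\le d$.
\end{lemma}

\begin{proof}
Put $\Delta=\sqrt{n\varepsilon}$. Write $X\approx Y$ when $\|X-Y\|_F\le L^{O(1)}\Delta$, with an absolute exponent. All matrices below have operator norm $L^{O(1)}$. So $\approx$ is preserved under multiplication by them and under sums of $L^{O(1)}$ terms. Each relation below is derived by a bounded number of such operations.

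\paragraph{Step 1: A polynomial approximation.}
Let $\tilde\Phi=\Phi_0+\sum_{j=1}^L\tilde\Phi_j\zeta^j$. By construction,
\[
\tilde\Phi=\Phi_0+\sum_\Lambda e_\Lambda X_\Lambda,
\]
where the real $d\times d$ matrices $X_\Lambda$ satisfy \eqref{eq:E} exactly. For $v$ in the torus $|v_1|=\dots=|v_m|=1$, define
\[
\Psi(v)=\sum_\Lambda X_\Lambda\prod_{i\in\Lambda}(v_i-1),\qquad\text{so that}\qquad\tilde\Phi(\zeta)=\Phi_0+\zeta\,\Psi(\zeta^2,\zeta^6,\dots,\zeta^{2\cdot3^{m-1}}).
\]
We have $\|\Phi_j\|\le1$ and hence $\|\tilde\Phi_j\|\le L$. The monomial coefficients of $\Psi$ are among the $\tilde\Phi_j$, and each $X_\Lambda$ is a sum of at most $2^m$ of them. This gives the operator norm bounds.

By Lemma~\ref{lem:deficit}, $\int\|\Phi-\tilde\Phi\|_F^2\le\Delta^2$. Since $\Phi$ is unitary, every Fourier coefficient of $\tilde\Phi^*\tilde\Phi-I$ and of $\tilde\Phi\tilde\Phi^*-I$ is $\approx0$.

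\paragraph{Step 2: Separating the variables.}
In $\tilde\Phi^*\tilde\Phi$, the term $\zeta\Phi_0^\top\Psi$ carries only positive odd powers of $\zeta$, and its adjoint only negative odd powers. The term $\Phi_0^\top\Phi_0+\Psi^*\Psi$ carries only even powers. Its monomials in $v$ have exponents in $\{-1,0,1\}^m$, and they map to distinct powers of $\zeta$ by uniqueness of balanced ternary expansions. The same holds for $\tilde\Phi\tilde\Phi^*$. Summing at most $L$ coefficients gives, uniformly on the whole torus,
\[
\Phi_0^\top\Psi\approx0,\qquad\Psi^*\Psi\approx I-\Phi_0^\top\Phi_0,\qquad\Psi\Psi^*\approx I-\Phi_0\Phi_0^\top .
\]
Let $X=X_\emptyset=\Psi(1,\dots,1)$, $R=X^\top X$ and $\Omega=X^\top\Psi$. Evaluating the last two relations at $(1,\dots,1)$ gives $R\approx I-\Phi_0^\top\Phi_0$ and $XX^\top\approx I-\Phi_0\Phi_0^\top$. Therefore
\begin{equation}\label{eq:Omega}
XX^\top\Psi\approx\Psi,\qquad R\,\Omega\approx\Omega,\qquad\Omega^*\Omega\approx\Psi^*\Psi\approx R .
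\end{equation}

\paragraph{Step 3: Approximate projections.}
Since $\Omega(1,\dots,1)=R$, we have $R^2\approx R$. Put $p_i=X^\top X_{\{i\}}$. With all variables except $v_i$ set to $1$,
\[
\Omega=(R-p_i)+v_ip_i .
\]
The coefficients of $v_i$ in \eqref{eq:Omega} give $Rp_i\approx p_i$ and $(R-p_i)^\top p_i\approx0$. Thus $p_i\approx p_i^\top p_i$, and it follows that $p_i\approx p_i^\top$ and $p_i^2\approx p_i$.

If $P_iP_j=0$ is a relation, then $X_{\{i,j\}}=0$. With all other variables set to $1$,
\[
\Omega=(R-p_i-p_j)+v_ip_i+v_jp_j .
\]
The coefficient of $\bar v_iv_j$ in $\Omega^*\Omega\approx R$ gives $p_i^\top p_j\approx0$. For each linear relation, \eqref{eq:E} gives $\sum_i\alpha_ip_i=\alpha_0R$ exactly.

\paragraph{Step 4: Rounding.}
For a symmetric matrix $F$, let $\hat F$ be its spectral projection on $[\frac12,\infty)$. Comparing eigenvalues gives $\|F-\hat F\|_F\le2\|F^2-F\|_F$. Hence $\hat R\approx R$, and $\hat Rp_i\approx p_i\approx p_i\hat R$.

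The symmetric matrix $F_i=\hat R\,p_i^\top p_i\,\hat R$ satisfies $F_i\approx p_i$ and so $F_i^2\approx F_i$. Thus $P_i:=\hat F_i\approx p_i$, and the range of $P_i$ lies in that of $\hat R$. Let $r\le d$ be the rank of $\hat R$. On the range of $\hat R$, the projections $P_i$ satisfy every relation with Frobenius error at most $L^{O(1)}\sqrt{n\varepsilon}$.

\paragraph{Step 5: The dimension is not too small.}
With $J'$ as in the proof of Lemma~\ref{lem:deficit},
\[
n(1-\varepsilon)\le n\Tr J'\le L\sum_{j\ge1}\|\Phi_j\|_F^2\le L\Big(\Delta+\sup_v\|\Psi(v)\|_F\Big)^2 .
\]
By \eqref{eq:Omega}, $\Psi\approx(XX^\top)^2\Psi\approx X\hat RX^\top\Psi$. The last matrix has Frobenius norm at most $L^{O(1)}\sqrt r$. Hence
\[
\sqrt{n(1-\varepsilon)}\le L^{O(1)}\big(\sqrt r+\sqrt{n\varepsilon}\big).
\]
If $\beta_0$ is large enough, this forces $n\le L^{O(1)}r$. So $r\ge1$, and the errors in Step 4 are at most $L^{O(1)}\sqrt{r\varepsilon}$. Enlarging $\beta_0$ if necessary finishes the proof.
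\end{proof}

\subsection{Reduction from the halting problem}

A game consists of finite sets of questions and answers, a distribution $\pi$ on pairs of questions $(x,y)$, and for each such pair a set of rejected pairs of answers $(a,a')$. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{lemma}[\cite{mip}, Section 12]\label{lem:mip}
An algorithm maps each Turing machine $M$ to a game with the following properties.
\begin{enumerate}
\item[(i)] If $M$ halts on the empty input, there are orthogonal projections $P_{x,a}$ on a nonzero finite-dimensional complex space such that $\sum_aP_{x,a}=I$ for all $x$, and $P_{x,a}P_{y,a'}=0$ whenever $\pi(x,y)>0$ and $(a,a')$ is rejected.
\item[(ii)] Otherwise, for every $r$ and all real $r\times r$ matrices $F_{x,a}\succeq0$ with $\sum_aF_{x,a}=I$ for all $x$,
\[
\sum_{x,y}\pi(x,y)\sum_{(a,a')\ \rm rejected}\frac1r\Tr(F_{x,a}F_{y,a'})\ge\frac12 .
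\]
\end{enumerate}
\end{lemma}

Part (i) is the projective consistent strategy of value one constructed in \cite{mip}, restricted to the support of its state. Part (ii) is the bound $\frac12$ on the entangled value, applied to a maximally entangled state.

Form the projection system with one symbol for each pair $(x,a)$ and the relations in (i). A relation $P_iP_i=0$ is written as the linear relation $P_i=0$. Let $\Theta_M$ be the teacher of this system.

\paragraph{If $M$ halts.}
Viewing the complex space in (i) as a real space gives a solution. By Lemmas~\ref{lem:deficit} and~\ref{lem:complete}, $c(\Theta_M)=1$ and this value is attained.

\paragraph{If $M$ does not halt.}
Take any $\delta$-solution, in dimension $r$. Put $\Sigma_x=\sum_aP_{x,a}$ and, by functional calculus, $V_x=\max(\Sigma_x,1)^{-1/2}$. The matrices $V_xP_{x,a}V_x$ sum to $\min(\Sigma_x,1)$. Add $(I-\Sigma_x)_+$ to one of them to obtain matrices $F_{x,a}\succeq0$ with sum $I$.

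Both $\|V_x-I\|_F$ and $\|(I-\Sigma_x)_+\|_F$ are at most $\|\Sigma_x-I\|_F\le\delta\sqrt r$. Hence $\|F_{x,a}-P_{x,a}\|_F\le3\delta\sqrt r$. Since the $F_{x,a}$ and $P_{x,a}$ are contractions, each normalized trace in (ii) with $\pi(x,y)>0$ is at most $7\delta$. Thus $7m^2\delta\ge\frac12$.

By Lemma~\ref{lem:rigid}, every lossless system therefore has
\[
1-\ip Q{\nabla K_A}\ge\min\big\{L^{-\beta_0},\,(14m^2L^{\beta_0})^{-2}\big\}\ge T^{-\beta}
\]
for an absolute constant $\beta$. By density, $c(\Theta_M)\le1-T^{-\beta}$. An algorithm for $c$ would now decide the halting problem, so $c$ is not computable.

\subsection{The three risks}

\paragraph{Multichannel networks.}
By Proposition~\ref{prop:red}(c), an algorithm for $\cR_\kappa$ would give one for $c$.

\paragraph{Noisy ESNs.}
By \eqref{eq:J}, every $J\in\cJ_T$ has $J\succeq0$ and $\Tr J\le1$, so $J\preceq I$. Hence $J/(1+\eta^2)\preceq I-(I+J/\eta^2)^{-1}\preceq J/\eta^2$. Proposition~\ref{prop:red}(b) gives
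\[
\frac{c(\Theta)}{1+\eta^2}\le\|\Theta\|_F^2-\cR_{\rm noise}(\Theta,\eta)\le\frac{c(\Theta)}{\eta^2}.
\]
Since $c(\Theta)\le\|\Theta\|_F^2$, evaluating $\cR_{\rm noise}$ at a large integer $\eta$ would compute $c$ to any accuracy.

\paragraph{Ridge ESNs.}
By \eqref{eq:H}, the risk given $G$ is
\[
\mathcal L(G,\Theta)=\sigma^2+\E_U\Big[\tfrac1q\|(I-H_GU^\top)\Theta\|_F^2+\sigma^2\|H_G\|_F^2\Big].
\]
Put $G_\Theta=N\lambda\,\Theta\Theta^\top/(q\sigma^2)$. Completing the square in $H_G$ gives
\[
\mathcal L(G,\Theta)-\mathcal L(G_\Theta,\Theta)=\frac{\sigma^2}{N\lambda}\,\E_U\big\|(H_G-H_{G_\Theta})(U^\top G_\Theta U+N\lambda I)^{1/2}\big\|_F^2 .
\]
This vanishes only when $G=G_\Theta$, because $H_G=GU/(N\lambda)+O(\|U\|^3)$ near $U=0$. Define
\[
\mathcal D(\Theta):=\cR_{\rm ridge}(\Theta)-\mathcal L(G_\Theta,\Theta)\ge0 .
\]

We have $\|H_G\|\le\|G\|\|U\|/(N\lambda)$, so $\mathcal L$ is continuous and has polynomial growth. For a contraction, $\|G\|\le T\|w\|^2$, and all moments of $\|w\|^2$ have explicit bounds independent of $n$. It follows that $\cR_{\rm ridge}$ is Lipschitz on each ball of teachers of a given size, with a computable constant.

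We claim that $\mathcal D(\Theta)=0$ if and only if $G_\Theta\in\cK_T$. If $\mathcal D(\Theta)=0$, then along a minimizing sequence of reservoirs, tightness and continuity give $G\to G_\Theta$ in probability. The moment bounds then give $K_W=\E G\to G_\Theta$. Conversely, suppose $K_W\to G_\Theta$. Taking direct sums of copies, we may assume $n\to\infty$. Proposition~\ref{prop:red}(a) and the moment bounds give $\E\mathcal L(G,\Theta)\to\mathcal L(G_\Theta,\Theta)$. This proves the claim.

Suppose now that $\cR_{\rm ridge}$ is computable. Given $M$, let $Q_M=\Theta_M\Theta_M^\top$, of size $T$, and consider
\[
\chi_M=\min\Big\{\mathcal D(\Theta)+\big|1-\ip{Q_M}{\nabla G_\Theta}\big|\ :\ \Theta\in\R^{(T+1)\times(T+1)},\ \Tr G_\Theta\le T+1\Big\}.
\]
The term $\mathcal L(G_\Theta,\Theta)$ is the Gaussian integral of an explicit rational function whose values and derivatives have explicit polynomial bounds. So the objective is computable and has a computable Lipschitz constant, and a grid search computes $\chi_M$ to any accuracy.

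Every element of $\cK_{T+1}$ equals $G_\Theta$ for some admissible $\Theta$. By the claim, $\chi_M=0$ if and only if $c(\Theta_M)=1$, that is, if and only if $M$ halts. Refining the accuracy until $\chi_M>0$ is certified would then recognize exactly the machines that do not halt. This is impossible, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Corollary~\ref{cor}}

\paragraph{(a)}
The maximum of the polynomial $\ip Q{\nabla K_A}$ over contractions $A$ of size at most $f(T,k)$ is computable. By \eqref{eq:explained} it would lie within $1/k$ of $c(\Theta)$. Applied to $\Theta_M$, this contradicts Theorem~\ref{thm:main}.

\paragraph{(b)}
We follow the separation argument of \cite{mip}, with the tracial relaxations of \cite{ks}. For $k\ge T$, consider real linear functionals $\varphi$ on the polynomials of degree at most $2k$ in noncommuting letters $a,a^*$. Require that $\varphi(1)=1$, that $|\varphi|\le1$ on words, and that
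\[
\varphi(p^*)=\varphi(p),\quad\varphi(pp')=\varphi(p'p),\quad\varphi(p^*p)\ge0,\quad\varphi(p^*(1-a^*a)p)\ge0
\]
whenever the degrees allow. Let $c^{(k)}$ be the maximum of $\ip Q{\nabla K}$ with $K(s,t)=\varphi(a^{*s}a^t)$. For rational $Q$, it is computable by quantifier elimination over the reals.

The sequence $c^{(k)}$ is nonincreasing and at least $c_{\rm tr}$. A diagonal subsequence of maximizers converges to a functional on all polynomials, and the GNS construction turns it into a contraction with a tracial state. Hence $c^{(k)}\to c_{\rm tr}$. If $c_{\rm tr}(\Theta_M)=c(\Theta_M)$ for all $M$, then searching for $k$ with $c^{(k)}<1$ would recognize exactly the machines that do not halt. Since $c_{\rm tr}\ge c$, the inequality must be strict for some $\Theta_M$. \qed

\section{Proof of Theorem~\ref{thm:channels}}\label{app:4}

Take the teacher of the system with four symbols and the single relation
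\[
P_1+P_2+P_3+P_4=(2-1/k)\,I .
\]
Here $L=81$ and $T=82$. Relations of this type were classified in \cite{krs} and used to force large dimension in \cite{mr,mps}. We include the short argument that we need.

\paragraph{A solution in dimension $k$.}
The projections onto two lines in the plane, meeting at an angle with cosine $s$, have a sum with eigenvalues $1\pm s$. A diagonal matrix is therefore a sum of two projections if its entries can be grouped into pairs $\{1-s,1+s\}$ with $0<s<1$ and singletons equal to $0$ or $1$. Both
\[
\diag\Big(\frac{2j}k\Big)_{0\le j<k}\qquad\text{and}\qquad\diag\Big(\frac{2k-2j-1}k\Big)_{0\le j<k}
\]
have this form, and their sum is $(2-1/k)I$. Lemmas~\ref{lem:deficit} and~\ref{lem:complete} give $c_k=c=1$.

\paragraph{Fewer channels.}
Take a $\delta$-solution in dimension $r$ with $1\le r<k$. The trace of the relation shows that $(2-1/k)r$ is within $\delta r$ of an integer. Its distance to the integers is at least $1/k$, so $\delta\ge k^{-2}$. By Lemma~\ref{lem:rigid}, every lossless system with $d<k$ channels has
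\[
1-\ip Q{\nabla K_A}\ge81^{-2\beta_0}k^{-4}.
\]
By the reduction leading to \eqref{eq:explained}, the same bound holds for $1-c_d(\Theta)$. \qed

\end{document}
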